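# Beyond Sorted ℓ1 Norms: An Exact Stepdown Penalty for Grouped Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepdown SLOPE and its group version place the Lehmann–Romano critical values in a sorted $\ell_1$ penalty, yet they do not select the same groups as the stepdown procedure. We ask whether any penalty does, and more generally which multiple testing procedures are supports of penalized least squares. Under orthogonal designs, we give an explicit convex penalty whose estimator selects exactly the stepdown set for every response. It therefore controls the $k$-FWER under arbitrary dependence between groups, which $k$-SLOPE does not. We then characterize, by three conditions, all monotone procedures that a penalty can reproduce, and show that a convex penalty always suffices. Every stepdown procedure qualifies, while the Benjamini–Hochberg, Hochberg, Hommel and fixed-sequence procedures do not. Finally, we determine the limits of exactness. The penalty cannot be a norm, the groups must be orthogonal, and the smallest worst-case risk over $s$-sparse signals in dimension $m$ is $(2+o(1))s\log m$.

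## 1 Introduction

In many regression problems the features form groups, and only a few groups affect the response. They can be found by penalized estimation, as in the Lasso and Group Lasso [1, 2], or by multiple testing, as in the procedures of Holm [3], Benjamini and Hochberg (BH) [4], and Lehmann and Romano [5]. Testing offers direct control of the false discovery rate (FDR), the false discovery proportion (FDP), or the probability of at least $k$ false selections ($k$-FWER).

SLOPE [6, 7] and Group SLOPE [8] connect the two approaches by using BH critical values as penalty weights. Liang et al. [9] and Zhang et al. [10] use the Lehmann–Romano stepdown values instead, obtaining $k$-SLOPE, F-SLOPE and their group versions. As the remark after Theorem 1 of [10] notes, the resulting program is not equivalent to the stepdown procedure. The difference matters, because the stepdown $k$-FWER guarantee needs no assumption on dependence.

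This raises a question. *Can a penalty reproduce the stepdown procedure exactly, and which testing procedures can be reproduced at all?* Table 1 summarizes the answer.

**Table 1.** Penalties that reproduce a procedure for every response (√: one exists; ×: none exists). Stepwise thresholds are assumed nonconstant.

| Procedure | Design | Norm | Convex penalty | Any penalty |
|---|---|:-:|:-:|:-:|
| Single-step | orthogonal | √ | √ | √ |
| Stepdown (Holm, Lehmann–Romano) | orthogonal | × | √ | √ |
| Stepup (BH, Hochberg) | orthogonal | × | × | × |
| Fixed-sequence | orthogonal | × | × | × |
| Stepdown on least-squares statistics | non-orthogonal | × | × | × |

Our contributions are the following.

- *An exact stepdown penalty.* Adding an explicit term to the Group SLOPE penalty keeps it convex and makes the support equal to the stepdown set (Theorem 1).
- *A characterization of penalized selection.* Three conditions are necessary for a monotone procedure to arise from any penalty, and sufficient for it to arise from a convex one (Theorem 3).
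- *Sharp limits.* We identify the designs that allow an exact stepdown penalty (Theorem 5) and the best risk that such a penalty can attain (Theorem 8).

## 2 Related Work

**Penalties and Stepwise Tests.** Abramovich et al. [11] observed that the stepdown and stepup indices are the leftmost and rightmost local minima of a complexity-penalized criterion. The global minimum need not equal either. The closest result to ours is that of Bogdan et al. [6], who showed that the SLOPE support lies between the stepdown and stepup sets. We show that a convex penalty attains the lower end of this bracket, and that no penalty attains the upper end.

**Proximal Maps.** Moreau [12] characterized the estimators generated by convex penalties, and Gribonval and Nikolova [13] treated arbitrary penalties. Those results start from a fully specified estimator. A testing procedure specifies only its zeros, so the nonzero values must be constructed. To our knowledge, this problem has not been studied for stepwise or general monotone procedures.

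**Convexity in Multiple Testing.** Convex acceptance sections are classical in admissibility theory [14], where stepup procedures are known to behave badly [15]. An admissibility argument of Ghosh and Chakrabarti [16] recovers a stepdown rejection path, in a limit and almost everywhere, as the maximizer of a family of affine functions. We require one penalty that works for every response. There are also two parallels in mechanism design. Condition (C2) below is a form of non-bossiness [17], and Theorem 3 resembles the result of Saks and Yu [18] in passing from pairwise monotonicity to a convex potential.

## 3 Preliminaries

### 3.1 Problem Formulation

Consider the model

$$y=\sum_{j=1}^m X_j\beta_j+\epsilon ,$$

with unit noise level and groups standardized so that $X_j^TX_j=I_{l_j}$. Put $X=[X_1,\dots,X_m]$, $p=\sum_j l_j$ and $[m]=\{1,\dots,m\}$. A *penalty* is any function $J:\mathbb R^p\to(-\infty,\infty]$ that is not identically infinite. It defines estimators

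$$\hat b\in\arg\min_b\ \tfrac12\|y-Xb\|^2+J(b),\tag{1}$$

which select $\operatorname{supp}\hat b=\{j:\hat b_j\ne0\}$. If $R$ groups are selected and $V$ of them have $\beta_j=0$, then $k\text{-FWER}=\mathrm{Prob}(V\ge k)$ and $\mathrm{FDP}=V/\max\{R,1\}$.

Except in Section 4.3, the design is orthogonal, so $X^TX=I_p$. With $v=X^Ty$, the loss in (1) is then $\frac12\|v-b\|^2$ up to a constant. The group test statistics are $z_j=\|v_j\|$.

**Definition 1.** A *selection rule* is a map $S$ from $[0,\infty)^m$ to subsets of $[m]$ such that:

- **(R1)** $z\le z'$ coordinatewise implies $S(z)\subseteq S(z')$;
- **(R2)** each set $\{z:j\in S(z)\}$ is nonempty, relatively open, and contained in $\{z_j>0\}$.

A penalty *realizes* $S$ if, for every $y$, problem (1) has a minimizer with support $S(z)$.

Openness is the convention that a statistic must strictly exceed its threshold.

### 3.2 Group SLOPE and Proximal Maps

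Fix $\lambda_1\ge\dots\ge\lambda_m>0$ and weights $w_j>0$. Let $x_1\ge\dots\ge x_m$ be the ordered values of $w_j\|b_j\|$. The Group SLOPE penalty is $\sum_i\lambda_ix_i$. Given critical values $0<\alpha_1\le\dots\le\alpha_m<1$, the calibration of [8] is

$$\lambda_i=\max_j\ w_j^{-1}F_{l_j}^{-1}(1-\alpha_i),\tag{2}$$

where $F_l$ is the distribution function of the $\chi_l$ distribution. SLOPE is the case $l_j=w_j=1$.

**Lemma 1** ([6, Proposition 1.2]). *Under an orthogonal design, the SLOPE support contains the stepdown set with thresholds $\lambda_i$ and is contained in the corresponding stepup set.*

**Lemma 2** ([12]; [19, Theorem 2.1.5]). *For a finite convex $J$, the minimizer of $\frac12\|v-b\|^2+J(b)$ is, as a function of $v$, the $1$-Lipschitz gradient of a convex function. Conversely, let $\Psi$ be convex with $1$-Lipschitz gradient and conjugate $\Psi^*$. Then $J=\Psi^*-\frac12\|\cdot\|^2$ is convex and gives the minimizer $\nabla\Psi(v)$. Moreover,*

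$$\tfrac12\|\nabla\Psi(v)-\nabla\Psi(v')\|^2\le\Psi(v)-\Psi(v')-\langle\nabla\Psi(v'),v-v'\rangle .\tag{3}$$

We also use a standard inequality that holds for every penalty and design. If $b$ and $b'$ solve (1) at $y$ and $y'$, adding their two optimality inequalities gives

$$\langle b-b',\,X^T(y-y')\rangle\ge0.\tag{4}$$

### 3.3 Stepdown Procedure

We use the sequential rejection form of [20]. For $A\subseteq[m]$ and $j\notin A$, let $t_j(A)\in(0,\infty)$ be a threshold that does not increase as $A$ grows. Starting from $A=\emptyset$, repeatedly add every $j\notin A$ with $z_j>t_j(A)$. Denote the final set by $\mathrm{SD}(z)$.

Call $A$ *terminal* if $z_j\le t_j(A)$ for all $j\notin A$. The procedure stops at a terminal set, and by induction it stays inside every terminal set. Hence $\mathrm{SD}(z)$ is the smallest terminal set.

The choice $t_j(A)=F_{l_j}^{-1}(1-\alpha_{|A|+1})$ gives the usual stepdown procedure on the group p-values. The choice

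$$t_j(A)=w_j\lambda_{|A|+1}\tag{5}$$

gives the stepdown procedure on the weighted statistics $u_j=z_j/w_j$.

**Lemma 3** ([5]). *Apply the stepdown procedure to valid p-values, with $\alpha,\gamma\in(0,1)$. The critical values*

$$\alpha_i=\frac{k\alpha}{m+k-\max\{i,k\}}\tag{6}$$

*give $k\text{-FWER}\le\alpha$ under arbitrary dependence. The critical values*

$$\alpha_i=\frac{(\lfloor\gamma i\rfloor+1)\alpha}{m+\lfloor\gamma i\rfloor+1-i}\tag{7}$$

*give $\mathrm{Prob}(\mathrm{FDP}>\gamma)\le\alpha$ under independence. They do so under arbitrary dependence after division by $\sum_{r=1}^{\lfloor\gamma m\rfloor+1}1/r$.*

## 4 Methodology

We first construct a penalty for the thresholds (5). We then treat arbitrary selection rules and non-orthogonal designs.

### 4.1 Orthogonal Design

Let $h:[0,\infty)\to[0,\infty)$ be convex, with $h(0)=0$, $h(x)>0$ for $x>0$, and $h(x)/x\to0$ as $x\downarrow0$. Such a function is increasing, and $h(x)=x^2$ is an example. Put $\Delta_r=\lambda_r-\lambda_{r+1}$. With $x_1\ge\dots\ge x_m$ as in Section 3.2, define the *exact stepdown penalty*

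$$J^{\mathrm{sd}}(b)=\sum_{i=1}^m\lambda_ix_i+\sum_{1\le r<j\le m}\Delta_r\Big[\max\{x_j,h(x_r)\}+\sum_{i<r}h(x_i)\Big].\tag{8}$$

SLOPE always lowers the marginal cost of $x_j$ by $\Delta_r$ for each $r<j$. The maximum in (8) grants this reduction only while $x_j<h(x_r)$, which requires $r$ groups to be selected already. The last sum restores convexity.

**Theorem 1.** *The penalty $J^{\mathrm{sd}}$ is convex. Under an orthogonal design, for every $y$, the unique solution of (1) with this penalty has support $\mathrm{SD}(z)$, with thresholds (5).*

*Proof.* Put $L_q=\sum_{i\le q}x_i$ and $H_r=\sum_{i\le r}h(x_i)$, with $H_0=0$. Each is a maximum, over subsets of a fixed size, of sums of convex functions of $b$. Each is therefore convex. Since $x_j$ is nonincreasing in $j$,

$$\sum_{j>r}\max\{x_j,h(x_r)\}=\max_{r\le q\le m}\{L_q-L_r+(m-q)h(x_r)\}.$$

Together with $\sum_i\lambda_ix_i=\lambda_mL_m+\sum_{r<m}\Delta_rL_r$, this gives

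$$J^{\mathrm{sd}}=\lambda_mL_m+\sum_{r<m}\Delta_r\max_{r\le q\le m}\{L_q+(m-q)H_r+(q-r)H_{r-1}\}.$$

All coefficients are nonnegative, so $J^{\mathrm{sd}}$ is convex and the solution is unique.

For fixed group norms, the loss is smallest when each $b_j$ is aligned with $v_j$. Thus the numbers $\xi_j=w_j\|\hat b_j\|$ minimize $\frac12\sum_j(z_j-\xi_j/w_j)^2$ plus the penalty over $[0,\infty)^m$. The derivative of this loss in $\xi_j$ is $-(u_j-\xi_j/w_j^2)$. Relabel the groups so that $\xi_1\ge\dots\ge\xi_m$, listing ties in decreasing order of $u_j$. The support is then $[R]$.

Fix $i\le R$, and let $q$ be the last index with $\xi_q=\xi_i$. Lower $\xi_i,\dots,\xi_q$ by a small $\delta>0$. This preserves the order, and no term of (8) increases. The function $x\mapsto\max\{x,h(x)\}$ is convex with slope $1$ at zero. Hence each maximum in (8) with $i\le r<j\le q$ falls by at least $\delta$. The penalty therefore falls by at least

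$$\delta\sum_{j=i}^q\Big(\lambda_j+\sum_{r=i}^{j-1}\Delta_r\Big)=\delta(q-i+1)\lambda_i .$$

Letting $\delta\downarrow0$, optimality gives

$$\sum_{j=i}^q(u_j-\xi_j/w_j^2)\ge(q-i+1)\lambda_i .$$

These $\xi_j$ are positive and $u_i$ is the largest of these $u_j$. It follows that

$$u_i>\lambda_i\qquad(i\le R).\tag{9}$$

If $R<m$, raise $\xi_{R+1}$ from $0$ to a small $\delta$. For $r\le R$ we have $h(\xi_r)>\delta$, so the maximum indexed by $(r,R+1)$ does not change. Every other change in the double sum is a multiple of $h(\delta)=o(\delta)$. The penalty thus rises by $\lambda_{R+1}\delta+o(\delta)$, and optimality gives $u_{R+1}\le\lambda_{R+1}$. By the ordering of ties, $u_j\le\lambda_{R+1}$ for all $j>R$. So $[R]$ is terminal.

Suppose a terminal set $A$ omits an element of $[R]$, and let $i$ be the first one. Then $|A|\ge i-1$, so $u_i\le\lambda_{|A|+1}\le\lambda_i$, contradicting (9). Hence $[R]$ is the smallest terminal set. ∎

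**Remark 1.** Take two variables with unit weights, $\lambda=(2,1)$ and $h(x)=x^2$. Then $J^{\mathrm{sd}}=2x_1+x_2+\max\{x_2,x_1^2\}$, and the estimators compare as follows.

| $v$ | Stepdown set | Lasso at $\lambda_1$ | SLOPE | $J^{\mathrm{sd}}$ |
|---|---|---|---|---|
| $(1.9,\,1.9)$ | $\emptyset$ | $(0,\,0)$ | $(0.4,\,0.4)$ | $(0,\,0)$ |
| $(2.3,\,1.5)$ | $\{1,2\}$ | $(0.3,\,0)$ | $(0.4,\,0.4)$ | $\approx(0.147,\,0.022)$ |

Selected coefficients can be very small. Numerically, one should compute $\mathrm{SD}(z)$ first and then optimize over those groups.

The penalty (8) is not homogeneous, and this is unavoidable.

**Proposition 2.** *If a norm realizes a stepdown rule, then that rule is the single-step rule $\{j:z_j>t_j(\emptyset)\}$.*

*Proof.* For a norm with dual ball $K$, Moreau's decomposition [12] gives $\hat b(v)=v-\Pi_K(v)$, where $\Pi_K$ is Euclidean projection. Hence

$$K=\{v:\hat b(v)=0\}=\prod_j\{v_j:\|v_j\|\le t_j(\emptyset)\}.$$

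So $\hat b$ is groupwise soft thresholding at the levels $t_j(\emptyset)$. ∎

### 4.2 General Selection Rules

With unequal group sizes, exact p-value thresholds generally lack the product form (5). The next theorem covers them, and every other selection rule. For $T\subseteq[m]$, let $z1_T$ be $z$ with the coordinates outside $T$ set to zero. Define the *acceptance section*

$$C_T(z_T)=\{\omega\in[0,\infty)^{T^c}:S(z_T,\omega)\subseteq T\}.$$

Consider three conditions, where $e_j$ is the $j$-th coordinate vector.

- **(C1)** Each group can be selected alone: $j\in S(te_j)$ for some $t>0$.
- **(C2)** Erasing the unselected statistics changes nothing: $S(z1_{S(z)})=S(z)$.
- **(C3)** Every acceptance section is convex.

**Theorem 3.** *Under an orthogonal design with any group sizes, the following are equivalent for a selection rule $S$:*

1. *some penalty, convex or not, realizes $S$;*
2. *$S$ satisfies (C1), (C2) and (C3);*
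3. *a finite convex penalty realizes $S$.*

*Proof.* The implication 3 ⇒ 1 is immediate.

**Proof of 1 ⇒ 2.** Let $\hat b(v)$ be minimizers with the required supports. By (4),

$$\langle\hat b(v)-\hat b(v'),v-v'\rangle\ge0.\tag{10}$$

*(C1).* Choose $v$ with $\hat b_j(v)\ne0$. If (C1) fails for $j$, then $\hat b(v')=0$ for every $v'$ supported on group $j$. Taking $v'_j$ to be a large positive multiple of $\hat b_j(v)$ contradicts (10).

*(C2).* Let $T=S(z)$. By (R1), $S(z1_T)\subseteq T$. Suppose $i\in T\setminus S(z1_T)$. By (R1) and (R2), $S(z-\delta e_i)=T$ for some $\delta\in(0,z_i)$. Take $v$ with group norms $z-\delta e_i$, and put $b=\hat b(v)$, so that $b_i\neq0$.

Let $v'$ agree with $v$ on $T\setminus\{i\}$, vanish outside $T$, and have $v'_i=z_ib_i/\|b_i\|$. Its group norms are $z1_T$. Both estimators vanish outside $T$, and $\hat b_i(v')=0$. The left side of (10) is therefore

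$$\langle b_i,v_i-v_i'\rangle\le-\delta\|b_i\|<0,$$

a contradiction.

*(C3).* Let $\bar\omega$ be a convex combination of $\omega^1,\omega^2\in C_T(z_T)$, and suppose it lies outside this section. By openness, so does $(1-\delta)\bar\omega$ for some $\delta\in(0,1)$. Take $v$ with group norms $(z_T,(1-\delta)\bar\omega)$, and put $b=\hat b(v)$.

For $r=1,2$, let $v^r$ agree with $v$ on $T$. For $j\notin T$, give $v^r_j$ norm $\omega^r_j$ and the direction of $b_j$, choosing any direction if $b_j=0$. Since $\hat b(v^r)$ vanishes outside $T$, (10) yields

$$0\le\sum_{j\notin T}\|b_j\|\big((1-\delta)\bar\omega_j-\omega^r_j\big).$$

The convex combination of these two inequalities gives $\sum_{j\notin T}\|b_j\|\bar\omega_j\le0$. But some $j\notin T$ is selected at $v$, and it has $\bar\omega_j>0$ by (R2). This is a contradiction.

**Proof of 2 ⇒ 3.** We construct a convex function whose gradient has support $S(z)$. We take one with the largest possible support inside $S$, and show that any omission would allow an improvement.

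Extend $S$ to $\mathbb R^m$ by $S(z)=S(z_+)$, where $z_\pm$ denote positive and negative parts. The extension is monotone and its selection regions are open. By (R1) and (C2),

$$\text{lowering an unselected coordinate does not change }S.\tag{11}$$

The extended acceptance sections are closed, downward closed, and contain $0$. They are convex by (C3) and the coordinatewise convexity of $z\mapsto z_+$. By (C1) and (R1), there is $B_0>0$ such that $z_j\ge B_0$ implies $j\in S(z)$.

Call $\psi:\mathbb R^m\to\mathbb R$ *subordinate* if it is convex and Lipschitz and, for almost every $z$,

$$\nabla\psi(z)\ge0,\qquad\operatorname{supp}\nabla\psi(z)\subseteq S(z).\tag{12}$$

Let $\mathcal F$ be the set of differentiable convex functions that vanish at $0$, satisfy (12) everywhere, and have a $1$-Lipschitz gradient of norm at most $1$. It contains the zero function.

*Step 1: smoothing.* Let $\psi$ be subordinate, and let $\rho$ be a smooth probability density supported in $[0,\delta]^m$. The convolution $\psi*\rho$ is convex. Its gradient $\int\nabla\psi(z-\zeta)\rho(\zeta)\,d\zeta$ is bounded and Lipschitz. Because $S(z-\zeta)\subseteq S(z)$ for $\zeta\geq0$, it satisfies (12) everywhere. After subtracting a constant and scaling, $\psi*\rho$ belongs to $\mathcal F$.

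*Step 2: a maximal function.* For each $j$, the sets $\{\partial_j\psi>0\}$ with $\psi\in\mathcal F$ are open. Countably many of them therefore have the same union as the whole family. List the corresponding functions, for all $j$, as $\psi_1,\psi_2,\dots$, and put $\varphi=\sum_n2^{-n}\psi_n$. Then $\varphi\in\mathcal F$, and

$$\operatorname{supp}\nabla\psi(z)\subseteq\operatorname{supp}\nabla\varphi(z)\qquad\text{for all }\psi\in\mathcal F,\ z\in\mathbb R^m.\tag{13}$$

We claim that $\operatorname{supp}\nabla\varphi=S$ on $[0,\infty)^m$. Suppose instead that, at some $z^*\ge0$, the vector $a=\nabla\varphi(z^*)$ has support $T\subsetneq S(z^*)$.

*Step 3: distance to an acceptance section.* Choose $\eta>0$ so that $z^\circ_T=z_T^*-\eta\mathbf 1$ satisfies $S(z_T^\circ,z^*_{T^c})=S(z^*)$. Let $C\subseteq\mathbb R^{T^c}$ be the extended section at $z^\circ_T$, and put $d(\omega)=\operatorname{dist}(\omega,C)$.

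The function $d$ is convex, $1$-Lipschitz and coordinatewise nondecreasing. It satisfies $d(\omega)\le\|\omega_+\|_1$ and $d(z^*_{T^c})>0$. Outside $C$ it has the continuous gradient $(\omega-\Pi_C\omega)/d(\omega)$. We show that

$$\omega\notin C,\quad\partial_jd(\omega)>0\quad\Longrightarrow\quad j\in S(z_T^\circ,\omega).\tag{14}$$

Put $\omega'=\Pi_C\omega$ and $\omega''=\omega'+(\omega_j-\omega'_j)e_j$. Since $\nabla d\ge0$, we have $\omega'\le\omega''\le\omega$. Also $\langle\omega-\omega',\omega''-\omega'\rangle>0$, so the projection inequality gives $\omega''\notin C$.

If $j$ were unselected at $(z^\circ_T,\omega'')$, then (11) would give $S(z^\circ_T,\omega'')=S(z^\circ_T,\omega')\subseteq T$, contrary to $\omega''\notin C$. So $j$ is selected there, and monotonicity proves (14).

*Step 4: a local improvement.* Fix $B>\max\{B_0,\|z^*\|_\infty\}$, and define

$$\varphi_0(z)=\varphi(z^*)+\langle a,z-z^*\rangle,\qquad\varphi_1(z)=\varphi(z)+\sum_j(z_j-B)_+,\qquad D=\varphi_1-\varphi_0 .$$

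Then $\varphi_1$ is subordinate and $D(z^*)=0$. Since $\partial_j\varphi$ vanishes when $z_j\le0$, we have $\varphi(z)=\varphi(z_+)\ge\varphi_0(z_+)$. This and (3) give

$$D(z)\ge\sum_j(z_j-B)_++\sum_{i\in T}a_i(z_i)_-,\qquad D(z)\ge\tfrac12\|\nabla\varphi(z)-a\|^2.\tag{15}$$

Put $M=m(B+1)/\eta$ and

$$g(z)=\max\Big\{d(z_{T^c}),\ M\sum_{i\in T}(z_i^*-z_i)_+\Big\}.$$

The first bound in (15) gives $d(z_{T^c})\le mB+D(z)$ and $(z_i^*-z_i)_+\le B+D(z)/a_i$ for $i\in T$. Hence $g\le N(1+D)$ for a constant $N$. Choose $\nu>0$ so small that

$$2\nu N\le1,\qquad 4\nu N<a_i^2\quad\text{and}\quad\nu M<a_i\quad(i\in T).$$

The function $\psi=\max\{\varphi_1,\varphi_0+\nu g\}$ is convex and Lipschitz. We check that it is subordinate.

Let $\Omega$ be the open set $\{D<\nu g\}$. Outside $\Omega$, the nonnegative function $\psi-\varphi_1$ vanishes, so the two gradients agree wherever both exist. Thus (12) holds almost everywhere outside $\Omega$.

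On $\Omega$ we have $\psi=\varphi_0+\nu g$ and $D<\nu N(1+D)$, so $D\le2\nu N\le1$. Let $z\in\Omega$ be a point where $g$ is differentiable.

- Let $i\in T$. The second bound in (15) gives $|\partial_i\varphi(z)-a_i|<a_i$. So $\partial_i\varphi(z)>0$, and hence $i\in S(z)$. Also $\partial_i\psi(z)\ge a_i-\nu M>0$.
- Let $j\notin T$. Then $\partial_j\psi(z)=\nu\,\partial_jg(z)\ge0$. Suppose this derivative is positive. The second expression in $g$ does not depend on $z_j$, so the first must be strictly larger at $z$; otherwise $g$ would be minimal along coordinate $j$. Thus $z_{T^c}\notin C$ and $\partial_jd(z_{T^c})>0$. Since $D\le1$, all coordinates of $z$ are at most $B+1$, and so
$$M\sum_{i\in T}(z_i^*-z_i)_+<d(z_{T^c})\le m(B+1)=M\eta .$$
Therefore $z_T\ge z_T^\circ$. Now (14) and monotonicity give $j\in S(z)$.

So $\psi$ is subordinate. Near $z^*$ it equals $\varphi_0+\nu d(z_{T^c})$, which has a continuous positive derivative in some coordinate $j\notin T$. Step 1, with $\delta$ small, gives a member of $\mathcal F$ whose $j$-th derivative at $z^*$ is positive. This contradicts (13) and proves the claim.

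*Step 5: the penalty.* Put $f(z)=\frac12\varphi(z)+\frac14\sum_j(z_j-B_0)_+^2$. This function is convex and nondecreasing, and its gradient is $1$-Lipschitz with support $S(z)$ for $z\ge0$. Since $\partial_jf$ vanishes at $z_j=0$, we have $0\le\partial_jf(z)\le z_j$ for $z\ge0$.

Define $\Psi(v)=\frac13f(\|v_1\|,\dots,\|v_m\|)$. It is convex and differentiable, with

$$\nabla_j\Psi(v)=\tfrac13\,\partial_jf(z)\,v_j/z_j,$$

read as zero when $z_j=0$. The bound $\partial_jf(z')\le z'_j$ gives

$$3\|\nabla_j\Psi(v)-\nabla_j\Psi(v')\|\le|\partial_jf(z)-\partial_jf(z')|+2\|v_j-v_j'\|.$$

Hence $\nabla\Psi$ is $1$-Lipschitz. By Lemma 2, the convex penalty $\Psi^*-\frac12\|\cdot\|^2$ realizes $S$. It is finite because $\Psi$ grows quadratically in every direction. ∎

**Corollary 4.** *Under an orthogonal design, every stepdown rule is realized by a finite convex penalty. No penalty realizes the stepup rule on $u_j=z_j/w_j$ with thresholds $\lambda_1>\lambda_m$.*

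*Proof.* A set that is terminal at $z'$ is terminal at every $z\le z'$, which gives (R1). Group $j$ is unselected exactly when some terminal set omits it, and this is a closed condition. The remaining parts of (R2), and (C1), hold because the thresholds are positive and finite.

Erasing unselected statistics changes no iteration, which gives (C2). Now let $A=\mathrm{SD}(z_T,0)$. If $\mathrm{SD}(z_T,\omega)\subseteq T$, then this set equals $A$ by (R1) and (C2), so $\omega_j\le t_j(A)$ for $j\notin T$. Conversely, these inequalities make $A$ terminal. Thus $C_T(z_T)=\prod_{j\notin T}[0,t_j(A)]$, and (C3) holds.

The stepup rule selects nothing exactly when the decreasingly ordered statistics satisfy $u_{(i)}\le\lambda_i$ for all $i$. This region contains every permutation of $\lambda$. It excludes their average, whose smallest coordinate exceeds $\lambda_m$. So (C3) fails for $T=\emptyset$. ∎

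**Remark 2.** Fixed-sequence testing violates (C1), since the second hypothesis cannot be rejected alone. Hommel's procedure [21] violates (C2). For three p-values $(0.4\alpha,0.6\alpha,1)$ it rejects only the first hypothesis, while for $(0.4\alpha,1,1)$ it rejects none.

**Remark 3.** Within the rules of Definition 1, nonconvex penalties have no advantage for selection. They can change the fitted values, but a convex penalty always produces the same supports.

### 4.3 General Design

Let $X$ have full column rank. Put $G=X^TX$, $\theta=G^{-1}X^Ty$ and $\Gamma_j=(G^{-1})_{jj}$. The least-squares statistics $z_j=\|\Gamma_j^{-1/2}\theta_j\|$ have $\chi_{l_j}$ null distributions under standard Gaussian noise. Stepdown testing with (6) is therefore valid for every such design. Its penalized form, however, requires orthogonality.

**Theorem 5.** *A stepdown rule applied to the least-squares statistics is realized by some penalty in (1) if and only if $X_i^TX_j=0$ for all $i\ne j$.*

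*Proof.* Sufficiency is Corollary 4. For necessity, consider responses $y=X\theta$. The estimator vanishes on $K=\prod_iK_i$, where $K_i$ is the ellipsoid $\{\theta_i:z_i\le t_i(\emptyset)\}$.

Fix $j$ and a unit vector $e\in\mathbb R^{l_j}$. Let $\theta$ be supported on group $j$, with $\theta_j$ the boundary point of $K_j$ whose outer normal is $e$. At $(1+\delta)\theta$, exactly group $j$ is selected. Normalize the estimator there to unit length, and take a subsequential limit $b$ as $\delta\downarrow0$. It is supported on group $j$, and (4) gives

$$\langle Gb,c-\theta\rangle\le0\qquad(c\in K).$$

Varying $c_j$ shows that $G_{jj}b_j=b_j$ is an outer normal to $K_j$ at $\theta_j$, so $b_j=e$. For $i\ne j$, varying $c_i$ around the interior point $0$ gives $G_{ij}e=0$. Since $e$ was arbitrary, $G_{ij}=0$. ∎

**Remark 4.** In [10, Section 5.2], correlated means are tested by regression on the design $\Sigma^{-1/2}$. By Theorem 5, no penalty in that regression reproduces the marginal stepdown procedure unless $\Sigma$ is diagonal. The penalty (8), applied without whitening, does so for every $\Sigma$.

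## 5 Analytical Validation

This section compares the exact stepdown penalty with SLOPE in error control and estimation risk. All comparisons are proved, and no simulations are used.

### 5.1 Error Control under Dependent Noise

**Corollary 6.** *Let the design be orthogonal, and let $X_j^T\epsilon\sim N(0,I_{l_j})$ for each $j$, with arbitrary dependence between groups. Use $J^{\mathrm{sd}}$ with any weights and the sequence (2).*

1. *The critical values (6) give $k\text{-FWER}\le\alpha$.*
2. *The critical values (7), divided as in Lemma 3, give $\mathrm{Prob}(\mathrm{FDP}>\gamma)\le\alpha$. No division is needed if the vectors $X_j^T\epsilon$ are independent.*

*The same holds for the convex penalty of Corollary 4 with exact p-value thresholds.*

*Proof.* Put $Q(u)=\max_j\{1-F_{l_j}(w_ju)\}$. This function is continuous and strictly decreasing on $[0,\infty)$, with $Q(\lambda_i)=\alpha_i$. Each $Q(u_j)\ge1-F_{l_j}(z_j)$ is a valid p-value. By Theorem 1, the selected set is the stepdown set for these p-values, apart from threshold ties of probability zero. Lemma 3 applies. For the last assertion, apply it to the p-values $1-F_{l_j}(z_j)$. ∎

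The guarantees in [9, 10] assume independent noise. For $k$-SLOPE, marginal normality alone is not enough.

**Proposition 7.** *Let $X=I_m$, $\beta=0$, $1\le k<m$ and $\alpha\le1/2$. Let $\lambda_i=\Phi^{-1}(1-\alpha_i/2)$ be the $k$-SLOPE weights given by (6), with mean $\bar\lambda$. For some noise with standard normal marginals, $k$-SLOPE has*

$$k\text{-FWER}\ge\alpha+\delta,\qquad\delta=2\{\Phi(\lambda_1)-\Phi(\bar\lambda)\}>0.$$

*Proof.* Since $\delta\le\alpha_m=\alpha$, we can take disjoint events $E_1,E_2$ with probabilities $\alpha,\delta$.

- On $E_1$, choose $k$ indices uniformly and give them p-values uniform on $(0,k\alpha/m)$.
- On $E_2$, give all indices one common p-value, uniform on $(k\alpha/m,\,k\alpha/m+\delta)$.
- Draw every p-value not yet assigned uniformly from $(k\alpha/m+\delta,\,1)$.

Each p-value $P_j$ is uniform on $(0,1)$. With independent fair signs, $\epsilon_j=\pm\Phi^{-1}(1-P_j/2)$ is standard normal.

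On $E_1$, $k$ statistics exceed $\lambda_1$, so Lemma 1 gives $V\ge k$. On $E_2$, all statistics equal some $z>\bar\lambda$. By symmetry, every SLOPE coefficient then has magnitude $z-\bar\lambda$, so $V=m$. ∎

For $m=2$, $k=1$ and $\alpha=0.1$, this lower bound exceeds $0.12$.

### 5.2 Estimation Risk

Take $l_j=w_j=1$, $y\sim N(\beta,I_m)$ and $\lambda_i=\Phi^{-1}(1-\alpha_i/2)$. Assume that, for a constant $\kappa$ independent of $m$,

$$\alpha_1\ge\frac1{\kappa m},\qquad(m-i+1)\alpha_i\le\kappa i\quad(1\le i\le m).\tag{16}$$

This holds for the BH values, and for (6) and (7), when their parameters are fixed. It implies $\lambda_1^2\sim2\log m$.

**Theorem 8.** *Let $\mathcal E$ be the class of measurable estimators that solve (1) for some penalty and always have support $\mathrm{SD}(z)$. Under (16), as $m\to\infty$ and uniformly in $1\le s\le m$,*

$$\inf_{\hat b\in\mathcal E}\ \sup_{\|\beta\|_0\le s}\mathbb E\|\hat b-\beta\|^2=(2+o(1))\,s\log m .$$

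*The convex penalty $J^{\mathrm{sd}}$ with $h(x)=(\sqrt{1+x^2}-1)/(m\lambda_1)$ attains this risk for all $s$ simultaneously.*

*Proof.* For $Z\sim N(0,1)$ and $\lambda,t\ge0$, we have $\mathrm{Prob}(|Z|>\lambda+t)\le e^{-t^2/2}\mathrm{Prob}(|Z|>\lambda)$. Integrating against $2t\,dt$ gives

$$\mathbb E(|Z|-\lambda_i)_+^2\le2\alpha_i.\tag{17}$$

*Lower bound.* Let $m$ be large enough that $\lambda_1>1$. Put $\tau=\sqrt{\lambda_1}$ and $\beta=(\lambda_1-\tau)1_I$, where $|I|=s$. Define $c_j=\lambda_1$ on $I$, and let $c_j$ be $y_j$ clipped to $[-\lambda_1,\lambda_1]$ elsewhere. The stepdown set at $c$ is empty, so (4) gives $\langle\hat b(y),c-y\rangle\le0$. Hence

$$\mathbb E\big[\|\beta-\hat b\|\,\|c-y\|\big]\ge\mathbb E\langle\beta,c-y\rangle=s(\lambda_1-\tau)\tau .$$

By (16) and (17), $\mathbb E\|c-y\|^2\le s(\tau^2+1)+2\kappa$. The Cauchy–Schwarz inequality yields

$$\mathbb E\|\hat b-\beta\|^2\ge\frac{s(\lambda_1-\tau)^2\tau^2}{\tau^2+1+2\kappa}=(1-o(1))\,s\lambda_1^2 .$$

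*Upper bound.* The slope of (8) in each ordered coordinate $x_i$ is nonnegative and at most

$$\lambda_i+\sum_{r<i}\Delta_r+\|h'\|_\infty\sum_{r=i}^{m-1}(m-r)\Delta_r\le\lambda_1+1 .$$

Sorting absolute values is a contraction in $\ell_1$. Thus every subgradient $g$ of $J^{\mathrm{sd}}$ satisfies $\|g\|_\infty\le\lambda_1+1$.

Let $\beta$ have support $I$ of size $r\le s$. By averaging over sign changes outside $I$, choose $g\in\partial J^{\mathrm{sd}}(\beta)$ supported on $I$. Then $\hat b(\beta+g)=\beta$, so the stepdown set at $\beta+g$ is $I$ by Theorem 1.

Let $\omega$ vanish on $I$ and equal $\epsilon$ clipped to $[-\lambda_{r+1},\lambda_{r+1}]$ elsewhere. Adding $\omega$ keeps $I$ terminal, so by (R1) the stepdown set is still $I$. Adding (3) to the same inequality with its arguments exchanged gives

$$\|\hat b(\beta+g+\omega)-\beta\|^2\le\langle\hat b(\beta+g+\omega)-\beta,\ \omega\rangle=0 .$$

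Since $\hat b$ is $1$-Lipschitz, (16) and (17) now imply

$$\mathbb E\|\hat b(\beta+\epsilon)-\beta\|^2\le\mathbb E\|\epsilon-g-\omega\|^2\le s\{1+(\lambda_1+1)^2\}+2\kappa(s+1).$$

The right side is $(1+o(1))s\lambda_1^2$, uniformly in $s$. ∎

**Remark 5.** When $s/m\to0$, the unrestricted minimax risk is $(2+o(1))s\log(m/s)$, and SLOPE with BH weights at any fixed level in $(0,1)$ attains it [22]. For $s\asymp m^{1-\vartheta}$ with $0<\vartheta<1$, exact stepdown selection with the same critical values therefore multiplies the worst-case risk by $1/\vartheta$. Nonconvex penalties cannot reduce this factor.

## 6 Conclusion

Under orthogonal designs, the Lehmann–Romano procedures are exactly the supports of convex penalized estimators, which inherit all their selection guarantees. Conditions (C1)–(C3) decide the same question for every monotone rule. Exact stepdown selection requires a penalty that is not a norm, needs orthogonal groups, and has optimal worst-case risk $(2+o(1))s\log m$. Two problems remain open: a closed form for thresholds outside the product form (5), and a characterization of rules that are not monotone.

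## References

[1] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58, 267–288, 1996.

[2] M. Yuan, Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 49–67, 2006.

[3] S. Holm. A simple sequentially rejective multiple test procedure. *Scand. J. Statist.* 6, 65–70, 1979.

[4] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300, 1995.

[5] E. L. Lehmann, J. P. Romano. Generalizations of the familywise error rate. *Ann. Statist.* 33, 1138–1154, 2005.

[6] M. Bogdan, E. van den Berg, W. Su, E. J. Candès. Statistical estimation and testing via the sorted ℓ1 norm. arXiv:1310.1969, 2013.

[7] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 1103–1140, 2015.

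[8] D. Brzyski, A. Gossmann, W. Su, M. Bogdan. Group SLOPE – adaptive selection of groups of predictors. *J. Amer. Statist. Assoc.* 114, 419–433, 2019.

[9] J. Liang, X. Zhang, H. Chen, W. Li, X. Tang. Stepdown SLOPE for controlled feature selection. *Proc. AAAI*, 2023.

[10] X. Zhang, J. Liang, X. Liu, H. Chen, B. Song. Beyond false discovery rate: a stepdown group SLOPE approach for grouped variable selection. arXiv:2603.00955, 2026.

[11] F. Abramovich, Y. Benjamini, D. L. Donoho, I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653, 2006.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 273–299, 1965.

[13] R. Gribonval, M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vision* 62, 773–789, 2020.

[14] T. K. Matthes, D. R. Truax. Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38, 681–697, 1967.

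[15] A. Cohen, H. B. Sackrowitz. More on the inadmissibility of step-up. *J. Multivariate Anal.* 98, 481–492, 2007.

[16] P. Ghosh, A. Chakrabarti. Admissibility of adaptive monotone step-down multiple testing procedures under arbitrary covariance dependence. arXiv:2605.27625, 2026.

[17] M. A. Satterthwaite, H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Rev. Econ. Stud.* 48, 587–597, 1981.

[18] M. Saks, L. Yu. Weak monotonicity suffices for truthfulness on convex domains. *Proc. ACM Conference on Electronic Commerce*, 2005.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[20] J. J. Goeman, A. Solari. The sequential rejection principle of familywise error control. *Ann. Statist.* 38, 3782–3810, 2010.

[21] G. Hommel. A stagewise rejective multiple test procedure based on a modified Bonferroni test. *Biometrika* 75, 383–386, 1988.

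[22] W. Su, E. J. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 1038–1068, 2016.
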